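\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{algorithm}{Algorithm}
\newcommand{\Ot}{\widetilde O}
\newcommand{\dist}{{\rm dist}}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\im}{{\rm Im}\,}

\title{All eigenvalues of a non-Hermitian pencil of bounded treewidth, up to entrywise relative errors, in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Contour-integral eigensolvers such as FEAST form a vector of length $n$ for each eigenvalue, so the whole spectrum costs quadratic time even for a tridiagonal pencil. Their accuracy is also measured normwise, which may say little about a nonnormal or badly scaled problem. We give a randomized contour-integral algorithm that avoids both limitations for regular pencils of bounded bandwidth or, more generally, bounded treewidth. It changes each entry by a relative amount at most $\delta$ and, with probability at least $1-\delta$, returns all eigenvalues of the changed pencil with relative error at most $\delta$. For $\beta$-bit floating-point entries it takes $n(\beta+\log(n/\delta))^{O(1)}$ bit operations, with a constant that is exponential in the width. No symmetry, gap or conditioning assumption is made. The method (i) stores certain minors of the pencil by their zeros, and (ii) finds the zeros of larger minors from those of smaller ones by a quadrature form of Jensen's formula. At the same cost we obtain, for any one nonzero finite eigenvalue of the changed pencil, an eigenvector with small relative error in every component. As a consequence, all singular values of a bidiagonal matrix can be computed to high relative accuracy in randomized nearly linear time.
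\end{abstract}

\section{Introduction}
This paper is about the generalized eigenvalue problem
\begin{equation}\label{gep}
A{\bf x}=\lambda B{\bf x}
\end{equation}
for sparse $A,B\in\mathbb C^{n\times n}$. The pencil $zB-A$ is assumed regular, but it need not be Hermitian and $B$ may be singular. We want all its eigenvalues, and hence those inside any given region, as accurately as the entries of $A$ and $B$ determine them.

Banded problems of this kind come from convection--diffusion equations, stability analysis and non-Hermitian lattice models. They are often far from normal or badly scaled. A perturbation of tiny norm can then move the eigenvalues a long way \cite{RT}, even when small relative changes of the entries hardly move them. The appropriate backward error is the entrywise one \cite{HH},
\begin{equation}\label{entry}
|\hat A-A|\le\delta|A|,\qquad |\hat B-B|\le\delta|B|.
\end{equation}
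It preserves the zero entries and is unaffected by scaling rows and columns.

The QZ method \cite{MS} is normwise backward stable and takes cubic time. Banks {\it et al.} \cite{BGKS} obtained a normwise guarantee in nearly matrix multiplication time by first adding a random perturbation. Their approach has been extended to pencils \cite{DDS}, to perturbations at few random positions \cite{SSZ} and to deterministic perturbations \cite{Col}. For symmetric tridiagonal matrices, divide and conquer gives the eigenvalues in nearly linear time, with errors that are small compared with the norm \cite{GE}.

Methods that respect the individual entries are slower. The classical algorithms for bidiagonal and acyclic matrices \cite{DG,DK,FP} achieve high relative accuracy in about $n^2$ operations. The Ehrlich--Aberth method for nonsymmetric tridiagonal matrices \cite{BGT} takes $O(n^2)$ operations per sweep and has no global convergence proof. One can compute the characteristic polynomial exactly and find its roots \cite{PC}, but its coefficients can occupy $\Omega(n^2)$ bits. The closest nearly linear result that we know is that of Imbach and Moroz \cite{IM}, for scalar polynomials given by floating-point coefficients.

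Contour-integral methods, such as those of Sakurai and Sugiura \cite{SS} and Polizzi's FEAST \cite{Pol}, compute the $s$ eigenvalues inside a curve. Yin, Chan and Yeung \cite{YCY} extended FEAST to all regular pencils by an oblique projection. They stress that $s$ must be estimated in advance, and their experiments show how ill-conditioning interferes with this. For a test pencil in which $A$ has estimated condition number above $10^{57}$, the trace estimate is $3667$ whereas $s=169$. They leave open how to reduce the number of right-hand sides and how to treat nonlinear problems. Later methods dispense with the estimate of $s$ \cite{KXH}, and reach nearly quadratic cost for the whole spectrum of a rank-structured matrix \cite{YXC}. No method that forms a vector of length $n$ for every eigenvalue can be subquadratic.

Our goal is to have the entrywise guarantee and nearly linear cost together. Suppose that the graph of the pencil has bounded treewidth, as it does when the bandwidth is bounded, and that the entries are $\beta$-bit floating-point numbers. Our algorithm draws one pencil $z\hat B-\hat A$ satisfying (\ref{entry}). With probability at least $1-\delta$, it returns the multiplicities of $0$ and $\infty$ for this pencil and all its other eigenvalues with relative error at most $\delta$. It uses
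$$
n\,(\beta+\log(n/\delta))^{O(1)}
$$
bit operations (Theorem \ref{main}). It needs no right-hand sides and no estimate of $s$, and it extends to matrix polynomials. We know of no earlier subquadratic algorithm with such a guarantee, even for the singular values of a bidiagonal matrix. The cost is exponential in the width and the power of the logarithm is large, so we make no claim about practical speed.

Several ingredients are known. Random regularization is used as in \cite{BGKS}. Determinants are expanded along tree decompositions in \cite{CP}, and used to count eigenvalues in \cite{KP}. We evaluate products by a tree code \cite{BH,GR} and locate zeros by Weyl's subdivision \cite{Weyl}, which Pan \cite{Pan} has combined with discretized contour integrals. The averaging argument in Lemma \ref{avg} is of the kind used in \cite{CC,Min}. What we add is that relative perturbations of the entries prevent cancellation in the expansion and separate the zeros of all the minors in it. We also give an exclusion test that needs only polylogarithmically many quadrature nodes, however many zeros are nearby. No norm of a resolvent or of a spectral projector enters the analysis.

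Section 2 sets up the expansion and the tree code. Section 3 studies the random perturbation. Section 4 presents the algorithm and proves the main theorems, and Section 5 gives two applications.

We write ${\bf e}_i$ for the coordinate vectors, $\mathbb E$ for expectation, and $\Pi=2\pi\sqrt{-1}\,\mathbb Z$. Squares are closed and have sides parallel to the axes. Cost means bit operations on a random access machine. The algorithms read only finitely many digits of each continuous random variable.

\section{Two basic tools}
In this section we describe how the determinant is assembled from minors, and how a minor is stored and evaluated. Allowing matrix polynomials requires no extra work, so let
\begin{equation}\label{P}
P(z)=\sum_{\alpha=1}^m a_\alpha z^{d_\alpha}{\bf e}_{i_\alpha}{\bf e}_{j_\alpha}^T,
\qquad M=m+\sum_{\alpha=1}^m d_\alpha ,
\end{equation}
with $a_\alpha\ne0$ and integers $d_\alpha\ge0$. We call the indices $\alpha$ {\it terms}. For $P(z)=zB-A$ there is one term for each nonzero entry of $A$ and of $B$, and $M\le2m$. We assume $\det P\not\equiv0$, so $n\le m$. Each $a_\alpha$ has the form $(a+a'\sqrt{-1})2^{a''}$, where $a,a',a''$ are integers of at most $\beta$ bits.

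Fix a power of two $\delta\le1/2$. Let $x_1,\ldots,x_m$ be independent and uniform on the complex disc $|x-1|\le\delta$. The perturbed polynomial $\hat P$ is obtained by replacing $a_\alpha$ by $x_\alpha a_\alpha$ in (\ref{P}). For a pencil, it satisfies (\ref{entry}).

\subsection{Expansion along a dissection tree}
Call the rows and columns {\it lines}, and let $V$ be the set of all $2n$ lines. The term $\alpha$ touches row $i_\alpha$ and column $j_\alpha$. For a set $E$ of terms with complement $\bar E$, let $V(E)$ be the set of lines that it touches, and put
$$
{\rm bd}(E)=V(E)\cap V(\bar E),\qquad {\rm int}(E)=V(E)\setminus V(\bar E).
$$
A {\it dissection tree} is a rooted binary tree whose leaves are the terms. We identify a node with the set of leaves below it. The tree has width at most $w$, where $w\ge1$, if $|{\rm bd}(E)|\le w$ for every node $E$. Its depth is denoted by $L$.

If $|i_\alpha-j_\alpha|\le b$ for all $\alpha$, sort the terms by row and bisect the list repeatedly. Each end of a sublist contributes at most one row and $2b+1$ columns to its boundary. Hence we may take $w=4b+4$ and $L=\lceil\log_2m\rceil$.

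More generally, let the graph with edges $\{i_\alpha,j_\alpha\}$ have treewidth at most a fixed $t$. A binary tree decomposition of width at most $3t+2$ and depth $O(\log n)$ can be found in linear time \cite{Bod,BHa}. Assign each term to a bag containing both of its indices, and hang the terms of each bag from it as a balanced binary tree. Then split nodes with three children and prune empty branches. The boundary of a node consists of rows and columns indexed by a single bag. We get $w=6t+6$ and $L=O(\log m)$.

From now on a dissection tree is given. Let $K$ be the least power of two with
$$
K\ge(2^\beta M/\delta)^{C_0w},
$$
where $C_0$ is a sufficiently large absolute constant. We use without comment that $K^{1/10}$ exceeds a large multiple of $2^{w+\beta}M^3/\delta$ and of $\log^3K$. The symbol $\Ot(\cdot)$ hides a fixed power of $L+\log K$.

For $W\subseteq V$, let $p_{E,W}(z,x)$ be the minor on the lines $W$ of the matrix $\sum_{\alpha\in E}x_\alpha a_\alpha z^{d_\alpha}{\bf e}_{i_\alpha}{\bf e}_{j_\alpha}^T$. It is $1$ if $W$ is empty, and $0$ if $W$ has unequal numbers of rows and columns. A {\it matching} is a set $\mu\subseteq E$ that touches each line of $W$ exactly once and no other line. Its degree is $\sum_{\alpha\in\mu}d_\alpha$. Then
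\begin{equation}\label{match}
p_{E,W}=\sum_\mu\pm\prod_{\alpha\in\mu}x_\alpha a_\alpha z^{d_\alpha}.
\end{equation}
The minor is called {\it null} if there is no matching. Different matchings give different monomials in $x$. So if $p$ is a non-null minor and $z\ne0$, then $p(z,\cdot)$ is a nonzero polynomial, of degree at most one in each $x_\alpha$. With $\partial_\alpha=\partial/\partial x_\alpha$, we also see from (\ref{match}) that
\begin{equation}\label{euler}
z\,\frac{\partial p}{\partial z}=\sum_\alpha d_\alpha x_\alpha\partial_\alpha p.
\end{equation}

Let $E$ be the disjoint union of a node $E'$ and a set $E''$, and let $W\subseteq V(E)$. The set $X=W\cap V(E')\cap V(E'')$ lies in ${\rm bd}(E')$, so $|X|\le w$. Sort the matchings by the set $J$ of lines of $X$ that they touch with terms of $E'$. This gives the formula for the determinant of a sum \cite{Mar}:
\begin{equation}\label{rec}
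p_{E,W}=\sum_{J\subseteq X}t_J,\qquad t_J=(-1)^{\sigma}p_{E',W'}\,p_{E'',W''}.
\end{equation}
Here $W'=(W\setminus V(E''))\cup J$ and $W''=W\setminus W'$, and $\sigma$ is the sum of the positions of the rows and columns of $W'$ within the submatrix on $W$.

Call $p_{E,W}$ {\it admissible} if $E$ is a node and ${\rm int}(E)\subseteq W\subseteq V(E)$. Each node has at most $2^w$ admissible minors, and the only one at the root is $\det\hat P$. If $p_{E,W}$ is admissible and $E',E''$ are the children of $E$, then the factors in (\ref{rec}) are admissible. Summands with a null factor are always omitted, and the minor is null exactly when none is left.

\subsection{Fast evaluation from the zeros}
Since we want relative accuracy, we put $z=e^u$. A nonzero polynomial $p(z)$ becomes
\begin{equation}\label{F}
F(u)=p(e^u)=e^{c+\ell u}\prod_{j=1}^N(e^u-e^{v_j}),
\end{equation}
whose zeros are the points of the sets $v_j+\Pi$. A {\it record} is a list $(\ell,\tilde c,\tilde v_1,\ldots,\tilde v_N)$ of numbers with $\Ot(1)$ binary digits, such that $\ell+N\le M$, $|\re\tilde v_j|\le K+1$ and $|\im\tilde v_j|\le10$. It defines a function $\tilde F$ by (\ref{F}). It is an {\it $\epsilon$-record} of $F$ if $F$ has a representation (\ref{F}) with the same $\ell$ and $N$, and with $|\tilde c-c|\le\epsilon$ and $|\tilde v_j-v_j|\le\epsilon$ for all $j$.

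We need two elementary facts. First, the exponential series gives $|y|/4\le|e^y-1|\le2|y|$ for $|y|\le1$. By the minimum principle on $\mathbb C/\Pi$,
\begin{equation}\label{exp}
|e^y-1|\ge\tfrac14\min\{1,\dist(y,\Pi)\}\qquad(y\in\mathbb C).
\end{equation}
Consequently, if $|\tilde v-v|\le\epsilon\le1$, then
\begin{equation}\label{factor}
\left|\frac{e^u-e^{\tilde v}}{e^u-e^v}-1\right|
=\frac{|e^{\tilde v-v}-1|}{|e^{u-v}-1|}\le\frac{8\epsilon}{\min\{1,\dist(u-v,\Pi)\}}.
\end{equation}
The second fact concerns a point $v$ and a horizontal strip of height at most $20$.
\begin{itemize}
\item[($*$)] In a grid of side $h$, only $O(1)$ squares meet the strip and have their center within $4h$ of $v+\Pi$.
\end{itemize}
Indeed, if $h\le1$, only $O(1)$ points of $v+\Pi$ matter. If $h>1$, the squares lie in $O(1)$ rows and $O(1)$ columns of the grid.

\begin{lemma}\label{eval}
Let $0<\epsilon<1$ and $\log(1/\epsilon)=\Ot(1)$. A record can be preprocessed at cost $\Ot(1+N)$ so that the following holds. For any $u$ with $|u|\le K^2$ at distance at least $\epsilon$ from the zeros of $\tilde F$, the value $\tilde F(u)$ can be computed in floating-point form, with relative error at most $\epsilon$, at cost $\Ot(1)$.
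\end{lemma}

\begin{proof}
Quarter $[-2K,2K]^2$ repeatedly until the side is at most $\epsilon/8$. At each step pass every $\tilde v_j$ to one subsquare containing it, and retain only the occupied squares. For a square with center $\gamma$ and side $h$, store the sums of $((\tilde v_j-\gamma)/h)^k$ over its points for $0\le k\le k_0$, where $k_0=O(\log(K/\epsilon))$. This costs $\Ot(1+N)$.

Given $u$, call a square far if $\dist(\gamma,u+\Pi)\ge4h$. All occupied squares of the last level are far. Descend from the top and stop at far squares. By ($*$), this visits $O(1)$ squares per level, and it divides the $\tilde v_j$ among $\Ot(1)$ far squares.

For a far square, $g(v)=\log(e^u-e^v)$ has a holomorphic branch on $|v-\gamma|\le2h$. Its derivative is $y=1/(1-e^{u-v})$, so (\ref{exp}) gives $|g-g(\gamma)|\le4+8h$ on this disc. The Taylor polynomial of degree $k_0$ therefore has error at most $(4+8h)2^{-k_0}$ on the square. Since $y'=y-y^2$, the derivative $g^{(k)}(\gamma)$ is a polynomial of degree $k$ in $y(\gamma)$, with integer coefficients of $O(k\log(k+1))$ bits. Hence the sum of $g(\tilde v_j)$ over the square is obtained from the stored sums at cost $\Ot(1)$. Adding these results and $\tilde c+\ell u$ gives $\log\tilde F(u)$ modulo $\Pi$ to within $\epsilon/4$. All quantities involved, including $u$, are needed to only $\Ot(1)$ digits.
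\end{proof}

\section{Minors under entrywise perturbation}
The following example shows why we perturb only the nonzero entries, and only relatively.

\vspace{2mm}\noindent
\textsc{Example 3.1}: Let $B=I$, and let $A$ be tridiagonal with subdiagonal $1/4$, diagonal $0$ and superdiagonal $1$. A diagonal similarity makes $A$ symmetric, with spectrum in $[-1,1]$. This similarity preserves (\ref{entry}), so the eigenvalues of every pencil satisfying (\ref{entry}) are within $O(\delta)$ of $[-1,1]$. In contrast, every fixed point inside the ellipse $\{\zeta+1/(4\zeta):|\zeta|=1\}$ is an eigenvalue of a matrix whose distance from $A$ is exponentially small in $n$ \cite{RT}. For large $n$, a normwise stable method may thus return the eigenvalue $\sqrt{-1}/2$.
\vspace{2mm}

We now show that this restricted perturbation is enough to make the recursion (\ref{rec}) well conditioned. For a set $G$ of terms, write $\partial_G=\prod_{\alpha\in G}\partial_\alpha$ and $x^G=\prod_{\alpha\in G}x_\alpha$.

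\begin{lemma}\label{avg}
If $f(x)$ is a nonzero polynomial of degree at most one in each variable, then $\mathbb E|\partial_Gf/f|\le(2/\delta)^{|G|}$.
\end{lemma}

\begin{proof}
We may assume $\partial_Gf\not\equiv0$ and $G\ne\emptyset$. Take $\alpha\in G$. Almost surely $f=(x_\alpha-a)\partial_\alpha f$, where $a$, $\partial_\alpha f$ and $\partial_Gf$ do not depend on $x_\alpha$. The mean of $|x_\alpha-a|^{-1}$ over a disc of radius $\delta$ is largest when $a$ is the center, and it is then $2/\delta$. Hence $\mathbb E|\partial_Gf/f|\le(2/\delta)\,\mathbb E|\partial_Gf/\partial_\alpha f|$. Now use induction on $|G|$.
\end{proof}

\begin{lemma}\label{cancel}
Let $p=p_{E,W}$ in {\rm(\ref{rec})} be non-null. For every fixed $z\ne0$,
$$
\mathbb E\sum_J|t_J/p|\le(4m/\delta)^w .
$$
\end{lemma}

\begin{proof}
For a matching $\mu$, let $G(\mu)$ consist of its terms that touch $X$. At most $m^w$ sets $G$ arise in this way, and each has at most $w$ elements. Such a $G$ touches every line of $X$. So $G(\mu)=G$ if and only if $G\subseteq\mu$, and the monomials of these matchings add up to $x^G\partial_Gp$. The set $G$ determines $J$. Therefore $\sum_J|t_J|\le\sum_G|x^G\partial_Gp|$. Since $|x_\alpha|\le2$, Lemma \ref{avg} finishes the proof.
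\end{proof}

Next we separate the roots. We use Koebe's theorem \cite[Ch.~14]{Rud}: if $\psi$ is holomorphic and injective on the open disc of radius $\eta$ about $a$, then its image contains the open disc of radius $\eta|\psi'(a)|/4$ about $\psi(a)$.

\begin{lemma}\label{gap}
Let $p$ be a non-null minor. Almost surely its nonzero roots in $z$ are simple, and hence locally holomorphic in $x$. For each $\alpha$, let $Z_\alpha$ be a set of at most $M^2$ complex numbers determined by the variables other than $x_\alpha$. With probability at least $1-K^{-1/2}$,
\begin{equation}\label{koebe}
|\lambda'-\lambda|\ge\tfrac14K^{-1/2}\,|\partial_\alpha\lambda|
\end{equation}
for all $\alpha$, all nonzero roots $\lambda$, and all $\lambda'$ that are other roots or belong to $Z_\alpha$.
\end{lemma}

\begin{proof}
Divide $p$ by the largest possible power of $z$. A repeated irreducible factor of the quotient in $\mathbb C[z,x]$ cannot involve any $x_\alpha$, so it has the form $z-z_0$. But the quotient does not vanish identically in $x$ at any $z_0$. Hence it is square-free, and its discriminant in $z$ is a nonzero polynomial in $x$. This proves the first claim.

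Fix $\alpha$ and the other variables. Write $p=p_0(z)+x_\alpha p_1(z)$ and $\phi=-p_0/p_1$. If $p_1\equiv0$ or $\phi$ is constant, then $\partial_\alpha\lambda=0$ and there is nothing to prove. Otherwise $\phi$, after cancellation, is a nonconstant rational map of the sphere of degree at most $M$. Let $\mathcal C$ consist of its critical values and of its values at $\infty$, at the points of $Z_\alpha$, and at the common roots of $p_0$ and $p_1$. Then $|\mathcal C|\le4M^2$. The open disc $\Delta$ of radius $K^{-1/2}$ about $x_\alpha$ meets $\mathcal C$ with probability at most $4M^2/(\delta^2K)$. The sum of these probabilities over $\alpha$ is at most $K^{-1/2}$.

Suppose that $\Delta$ misses $\mathcal C$ and that $\partial_\alpha\lambda\ne0$. Then $p_1(\lambda)\ne0$ and $\phi(\lambda)=x_\alpha$. As $\Delta$ contains neither a critical value nor $\phi(\infty)$, there is a holomorphic branch $\psi:\Delta\to\mathbb C$ of $\phi^{-1}$ with $\psi(x_\alpha)=\lambda$. It is injective, and $\psi'(x_\alpha)=\partial_\alpha\lambda$. By the choice of $\mathcal C$, it omits $Z_\alpha$ and the common roots. Any remaining root $\lambda'\ne\lambda$ has $\phi(\lambda')=x_\alpha$, so it is omitted too. Koebe's theorem gives (\ref{koebe}).
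\end{proof}

For a non-null minor $p$, write $F(u)=p(e^u,x)$ and $T_J(u)=t_J(e^u,x)$. Let $\rho(u)$ be the smaller of $1$ and the distance from $u$ to the zeros of $F$. The next theorem contains all that the eigenvalue algorithm needs to know about $x$.

\begin{theorem}\label{good}
With probability at least $1-\delta/4$, every non-null admissible minor has the following properties.
\begin{enumerate}
\item[(a)] In {\rm(\ref{F})}, $\ell$ and $\ell+N$ are the least and the greatest degree of a matching. The zeros of $F$ are simple, are at least $1/K$ apart, and lie in $|\re u|\le K$.
\item[(b)] Suppose that its node is not a leaf. Let $\epsilon\le K^{-4}$, and let each $\tilde T_J$ be formed from any $\epsilon$-records of the two factors of $T_J$. If $|\re u|\le K^2-1$ and $F(u)\ne0$, then
$$
\sum_J|T_J(u)|\le\frac{K^{10}}{\rho(u)}|F(u)|,\qquad
\sum_J|\tilde T_J(u)-T_J(u)|\le\frac{K^{14}\epsilon}{\rho(u)}|F(u)|.
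$$
\end{enumerate}
\end{theorem}

\begin{proof}
There are at most $2^{w+1}m$ admissible minors. So it suffices to show that each fails with probability $O(K^{-1/2})$.

(a): Let $\Lambda=2^{\beta+1}m$, so that $\sum_\alpha|\log|a_\alpha||\le\Lambda$. Every coefficient of $p$, as a polynomial in $z$, has modulus at most $4^me^\Lambda$. Let $f(x)$ be the coefficient of least or greatest degree, and $\mu$ a matching of that degree. All matchings have the same size, so $\partial_\mu f=\pm\prod_{\alpha\in\mu}a_\alpha$. By Lemma \ref{avg} and Markov's inequality, $|f|\ge K^{-1}(\delta/2)^me^{-\Lambda}$ except with probability $1/K$. This identifies $\ell$ and $N$. Cauchy's bound for the roots then gives
$$
|\re v_j|\le\log\bigl(1+K(8/\delta)^me^{2\Lambda}\bigr)\le K.
$$

At a simple nonzero root, (\ref{euler}) becomes
\begin{equation}\label{move}
\sum_\alpha d_\alpha x_\alpha\partial_\alpha\lambda=-\lambda .
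\end{equation}
Hence $|\partial_\alpha\lambda|\ge|\lambda|/(2M)$ for some $\alpha$. On the event of Lemma \ref{gap}, every other root satisfies $|\lambda'/\lambda-1|\ge K^{-1/2}/(8M)$. Distinct zeros of $F$ are therefore at least $K^{-1/2}/(16M)\ge1/K$ apart.

(b): Let $\Omega=\{u:|\re u|\le K^2,\ 0\le\im u\le2\pi\}$. By Lemma \ref{cancel}, Fubini's theorem and Markov's inequality, the area integral satisfies
\begin{equation}\label{int}
\int_\Omega\sum_J|T_J/F|\le K^4
\end{equation}
except with probability $1/K$. Assume this and (a). Let $\mathcal Z$ be the set of zeros of $F$ and of all the $T_J$. It has at most $(2^w+1)M\le K$ points modulo $\Pi$.

First let $\dist(\zeta,\mathcal Z)\ge K^{-3}$ and $|\re\zeta|\le K^2-K^{-3}$. The integrand in (\ref{int}) is periodic, and it is subharmonic on the disc of radius $K^{-3}$ about $\zeta$. So its value at $\zeta$ is at most $K^{10}$. By (\ref{factor}),
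$$
|\tilde T_J(\zeta)/T_J(\zeta)-1|\le\exp\bigl((8MK^3+4)\epsilon\bigr)-1\le K^4\epsilon .
$$
Thus, at such points,
\begin{equation}\label{away}
\sum_J|T_J/F|\le K^{10},\qquad\sum_J|(\tilde T_J-T_J)/F|\le K^{14}\epsilon .
\end{equation}

Now take $u$ as in (b). The radii $r\le1/(4K)$ for which the circle $|\zeta-u|=r$ comes within $K^{-3}$ of $\mathcal Z$ have total measure at most $2K^{-2}$. Hence (\ref{away}) holds on some such circle. By (a), this circle encloses at most one zero of $F$. If it encloses none, apply the maximum principle to the two sums in (\ref{away}). If it encloses a zero $v$, first multiply them by $|\zeta-v|$. This factor removes the simple pole and is at most $1$ on the circle. Since $|u-v|\ge\rho(u)$, the result follows.
\end{proof}

Part (b) has only the first power of $1/\rho$, even where zeros of $F$ and of its summands coincide. Because of this, each level of the tree will lose $O(\log K)$ digits, rather than a fixed fraction of the digits.

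\section{The Algorithm}
We first give a test for the presence of zeros near a square. We then use it to pass from the children of a node to the node, and assemble the complete algorithm. The last subsection treats eigenvectors.

\subsection{Detecting the Zeros near a Square}
Put $\kappa=6\log_2K$, $q=2\kappa^2$ and $\omega=e^{2\pi\sqrt{-1}/q}$. For a square with center $\gamma$ and side $h\le4K$, define
\begin{equation}\label{S}
r_k=2^{k/\kappa}h,\qquad S_k=\sum_{j=1}^q\log|F(\gamma+r_k\omega^j)|,\qquad k=0,\ldots,\kappa .
\end{equation}
Then $S_k/q$ is the trapezoidal rule for the mean of $\log|F|$ on a circle. By Jensen's formula, the exact mean grows with the radius only if zeros are enclosed. Zeros near the circles spoil the quadrature. However, on some pair of circles they cannot outnumber the zeros well inside.

\begin{lemma}\label{test}
Let $F$ have the form {\rm(\ref{F})} with $N\le M$. Suppose that all quadrature points in {\rm(\ref{S})} are at distance at least $K^{-3}\min\{1,h\}$ from its zeros.
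\begin{enumerate}
\item[(a)] If no zero is within $4h$ of $\gamma$, then $|S_{k+1}-S_k|\le1/4$ for all $k$.
\item[(b)] If the square contains a zero, then $S_{k+1}-S_k\ge2$ for some $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $e^u-e^v=2e^{(u+v)/2}\sinh((u-v)/2)$ and use the product formula for $\sinh$. The exponential factors contribute equally to all $S_k$. Hence
\begin{equation}\label{diff}
S_{k+1}-S_k=\sum_y\bigl(\log|r_{k+1}^q-y^q|-\log|r_k^q-y^q|\bigr),
\end{equation}
where $\gamma+y$ runs over all zeros of $F$. For $r=r_k$ we have
$$
\log|r^q-y^q|=q\log\max\{r,|y|\}+\chi,\qquad\chi=\log|1-\theta^q|,
$$
where $\theta$ is whichever of $y/r$ and $r/y$ has modulus at most $1$. We claim that
\begin{equation}\label{chi}
-5\log K\le\chi\le\log2,\qquad\mbox{and}\qquad|\chi|\le2|\theta|^q\ \mbox{ if }|\theta|^q\le1/2 .
\end{equation}
Only the lower bound needs proof. If $\theta^q=1+\zeta$ with $|\zeta|\le1/2$, then $y/r=\omega^j(1+\zeta)^{\pm1/q}$ for some $j$, so $|y/r-\omega^j|\le2|\zeta|$. By hypothesis, the left side is at least $K^{-3}\min\{1,h\}/(2h)\ge K^{-4}/8$. Thus $|\zeta|\ge K^{-5}$.

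Let $\nu(r)$ be the number of zeros with $|y|\le r$. Then $\nu(r)\le M(1+r)$, so $\nu(2^{l+2}h)\le2^lK^2$ for $l\ge0$. The zeros with $|y|>4h$ enter (\ref{diff}) only through $\chi$. Summing over the shells $2^{l+1}h<|y|\le2^{l+2}h$ bounds their total contribution, in modulus, by
$$
4\sum_{l\ge1}2^lK^2\,2^{-lq}\le1/4 .
$$
This proves (a).

In case (b), $1\le\nu(r_0)\le\nu(r_\kappa)\le K^2=2^{\kappa/3}$. Hence $\nu(r_{k+3})\le2\nu(r_k)$ for some $k\le\kappa-3$. Consider $S_{k+2}-S_{k+1}$. The parts $q\log\max\{r,|y|\}$ make a nonnegative contribution for every zero. For each of the $\nu(r_k)$ zeros with $|y|\le r_k$, this contribution is $(q/\kappa)\log2=12\log K$.

There are at most $\nu(r_k)$ zeros with $r_k<|y|\le r_{k+3}$. By (\ref{chi}), the parts $\chi$ contribute at least $-6\log K$ for each. All other zeros with $|y|\le4h$ have $|\theta|^q\le2^{-q/\kappa}=K^{-12}$ at both radii, so their parts $\chi$ total at most $4K^{-10}$ in modulus. Altogether
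$$
S_{k+2}-S_{k+1}\ge6\,\nu(r_k)\log K-\tfrac12\ge2 .
$$
\end{proof}

\subsection{The Subdivision and Its Stopping Criterion}
Assume the conclusions of Theorem \ref{good}. Let $F$ be a non-null admissible minor at an internal node, and suppose that we have $\epsilon$-records for the children. Let $|u|\le K^2-1$, $F(u)\ne0$, and let $u$ be at distance at least $\epsilon$ from the zeros of the $\tilde T_J$. By Lemma \ref{eval}, applied with $\epsilon/8$, we can compute at cost $\Ot(2^w)$ a number $\Phi(u)$ with
$$
\Bigl|\Phi(u)-\sum_J\tilde T_J(u)\Bigr|\le\epsilon\sum_J|\tilde T_J(u)| .
$$
Theorem \ref{good}(b) then gives
\begin{equation}\label{Phi}
|\Phi(u)/F(u)-1|\le K^{15}\epsilon/\rho(u).
\end{equation}
This is accurate enough for Lemma \ref{test} as long as $h\ge K^{19}\epsilon$, so we stop subdividing at that size.

\begin{algorithm}\label{merge}
The input consists of a power of two $\epsilon$ with $K^{-20(L+1)}\le\epsilon\le K^{-21}$ and $\epsilon$-records of the factors in {\rm(\ref{rec})}. The function ``{\sc Merge}'' returns a record of $F$.
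\end{algorithm}
\begin{tabbing}
x\=xxx\=xxx\=xxx\kill
\>Function $[\ell,\tilde c,\tilde v_1,\ldots,\tilde v_N]=\textsc{Merge}(E,W,\epsilon)$\\
\>1.\>Let $\ell$ and $\ell+N$ be the least and greatest power of $z$ in the summands $t_J$.\\
\>2.\>Draw $\xi$ uniformly from $[0,1]^2\subset\mathbb C$. Set $h=4K$ and start with the square\\
\>\>$\xi+[-2K,2K]\times[0,4K]$.\\
\>3.\>While $h>K^{19}\epsilon$\\
\>4.\>\>Quarter each square and halve $h$. Drop the squares that miss the strip\\
\>\>\>$0\le\im(u-\xi)\le8$.\\
\>5.\>\>For each remaining square compute (\ref{S}), with $\Phi$ in place of $F$.\\
\>\>\>Drop the square if $S_{k+1}-S_k<1$ for all $k$.\\
\>6.\>End\\
\>7.\>Group the centers that are within $1/(2K)$ of each other modulo $\Pi$.\\
\>\>Take one from each group, rounded to within $\epsilon$, as $\tilde v_1,\ldots,\tilde v_N$.\\
\>8.\>Set $\tilde c=\log\Phi(2K)-2K\ell-\sum_j\log(e^{2K}-e^{\tilde v_j})$, to within $\epsilon$.
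\end{tabbing}

\begin{lemma}\label{step}
Assume the conclusions of Theorem \ref{good}. With probability at least $1-1/K$ over $\xi$, Algorithm \ref{merge} returns a $K^{20}\epsilon$-record of $F$ at cost $\Ot\bigl(2^w\sum_{\alpha\in E}(1+d_\alpha)\bigr)$.
\end{lemma}

\begin{proof}
All quadrature points have modulus at most $K^2-1$. The functions $F$ and $\tilde T_J$ have at most $K^3$ zeros of modulus at most $K^2$, and these do not depend on $\xi$. Fix $h$ and the indices $j,k$ in (\ref{S}), and put $h'=\min\{1,h\}$. The corresponding quadrature points of all possible squares lie in a translate of the lattice $h'\mathbb Z^2$. This translate is uniformly distributed, since $1/h'$ is an integer. A given zero is therefore within $K^{-3}h'$ of it with probability $\pi K^{-6}$. There are at most $K$ triples $(h,j,k)$. Hence, except with probability $\pi K^{-2}\le1/K$, every quadrature point is at distance at least $K^{-3}h'$ from all these zeros. Assume this.

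Since $h'\ge K^{19}\epsilon$, the bound (\ref{Phi}) applies and is at most $1/K$. So each difference $S_{k+1}-S_k$ is computed to within $6q/K\le1/2$. By Lemma \ref{test}, line 5 keeps every square that contains a zero, and drops every square whose center is farther than $4h$ from all zeros. By ($*$), only $O(N)$ squares survive at each level. There are $\Ot(1)$ levels and $\Ot(1)$ quadrature points per square, and $N\le\sum_{\alpha\in E}d_\alpha$. This gives the cost bound. The bound also covers the signs in (\ref{rec}), the preprocessing in Lemma \ref{eval}, and line 7, which is done by sorting the centers into grid cells.

By Theorem \ref{good}(a), line 1 gives the correct $\ell$ and $N$. Every class $v_j+\Pi$ has a point in both the strip and the initial square. So at the end each class is within $4h$ of a center, and each center is within $4h$ of a class. Here $h=K^{19}\epsilon\le K^{-2}$, while different classes are at least $1/K$ apart. Thus the groups correspond one-to-one to the classes, and $|\tilde v_j-v_j|\le5h$ for suitable representatives. Finally, $\rho(2K)=1$. By (\ref{factor}) and (\ref{Phi}), the error of $\tilde c$ modulo $\Pi$ is $O(Mh+K^{15}\epsilon)$, which is at most $K^{20}\epsilon$.
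\end{proof}

\subsection{The Complete Algorithm}
It remains to run through the tree. The height of a node is its greatest distance to a leaf below it.

\begin{algorithm}\label{all}
The input consists of $P$, a dissection tree and $\delta$. The function ``{\sc Spectrum}'' returns the multiplicity $\ell$ of the eigenvalue $0$ of $\hat P$ and approximations to its nonzero finite eigenvalues.
\end{algorithm}
\begin{tabbing}
x\=xxx\=xxx\=xxx\kill
\>Function $[\ell,\tilde\lambda_1,\ldots,\tilde\lambda_N]=\textsc{Spectrum}(P,\delta)$\\
\>1.\>Draw $x_1,\ldots,x_m$. Set $\epsilon_t=K^{-20(L+1-t)}$ for $t=0,\ldots,L$.\\
\>2.\>At each leaf $\alpha$, form $\epsilon_0$-records of the minors $1$ and $x_\alpha a_\alpha z^{d_\alpha}$.\\
\>3.\>For $t=1,\ldots,L$\\
\>4.\>\>For each non-null admissible $p_{E,W}$ with $E$ of height $t$,\\
\>\>\>call $\textsc{Merge}(E,W,\epsilon_{t-1})$ with a fresh $\xi$.\\
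\>5.\>End\\
\>6.\>From the record at the root, output $\ell$ and $\tilde\lambda_j=e^{\tilde v_j}$ in floating-point form.
\end{tabbing}

\begin{theorem}\label{main}
Let $P$ in {\rm(\ref{P})} be regular, with $\beta$-bit floating-point coefficients, and let a dissection tree of width at most $w$ and depth $L$ be given. With probability at least $1-\delta/2$, Algorithm \ref{all} returns $\ell$ and $\tilde\lambda_1,\ldots,\tilde\lambda_N$ such that
$$
\det\hat P(z)={\rm const}\cdot z^\ell\prod_{j=1}^N(z-\lambda_j),\qquad
\lambda_j\ne0,\qquad|\tilde\lambda_j-\lambda_j|\le\delta|\lambda_j| ,
$$
with a nonzero constant, and it uses at most
\begin{equation}\label{cost}
4^wM\,\bigl(w+L+\beta+\log(M/\delta)\bigr)^{O(1)}
\end{equation}
bit operations. For a pencil of bounded bandwidth or bounded treewidth, this is $n(\beta+\log(n/\delta))^{O(1)}$, including the construction of the tree.
\end{theorem}

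\begin{proof}
The conclusions of Theorem \ref{good} fail with probability at most $\delta/4$. Suppose that they hold. By Lemma \ref{step} and induction, the nodes of height $t$ receive $\epsilon_t$-records unless some call fails. There are at most $2^wm$ calls, so the probability of a first failure is at most $2^wm/K\le\delta/4$. The root receives a $K^{-20}$-record, which gives the stated accuracy.

Each node has at most $2^w$ admissible minors, and each term belongs to at most $L+1$ nodes. Summing the costs in Lemma \ref{step} gives $\Ot(4^wM)$, which is (\ref{cost}). A pencil of bounded treewidth has $M=O(n)$, and Section 2.1 supplies the tree.
\end{proof}

We add three remarks on Algorithm \ref{all}.
\begin{enumerate}
\item A run that exceeds (\ref{cost}) can be aborted, so the time bound always holds. For a pencil, the eigenvalue $\infty$ of $\hat P$ has multiplicity $n-\ell-N$.
\item The small forward error cannot be absorbed into (\ref{entry}) for all eigenvalues at once. If $B=I_3$ and $A$ is a cyclic permutation matrix, the eigenvalues of every pencil satisfying (\ref{entry}) have ratios $e^{\pm2\pi\sqrt{-1}/3}$. They cannot all be floating-point numbers.
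\item Nodes of equal height, squares of equal size and quadrature points can all be processed independently, as in other contour-integral methods.
\end{enumerate}

\subsection{The Eigenvectors}
An eigenvector consists of the cofactors of a suitable row. We choose a row that contains a term to which the eigenvalue is sensitive.

\begin{theorem}\label{vec}
Under the assumptions of Theorem \ref{main}, with probability at least $1-\delta$, its conclusion holds together with the following. For each nonzero finite eigenvalue $\lambda$ of $\hat P$, one can compute, at the further cost {\rm(\ref{cost})}, a vector $\tilde{\bf y}$ such that $|\tilde{\bf y}-{\bf y}|\le\delta|{\bf y}|$ entrywise, where ${\bf y}\ne0$ and $\hat P(\lambda){\bf y}=0$.
\end{theorem}

\begin{proof}
Let $p=\det\hat P$, and let $C_{ij}$ be the cofactors of $\hat P$.

{\it Computing cofactors.} Let $I$ be empty or consist of one row. Consider the minors $p_{E,W}$ in which $E$ is a node or the complement of a node, and
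$$
{\rm int}(E)\setminus I\subseteq W\subseteq V(E)\setminus I .
$$
The complement of a node other than the root is the disjoint union of its sibling and the complement of its parent. So (\ref{rec}) computes this family, at a given point, in one upward and one downward sweep. For the complement of a node $E_0$, the set $V\setminus W$ lies in $V(E_0)\cup I$, so each sign is found in time nearly linear in the size of the parent. With $\Ot(1)$-digit floating-point numbers, the two sweeps cost $\Ot(4^wM)$.

If $\alpha$ is a term in column $j$, then $C_{ij}=(-1)^{i+j}p_{E,W}$, where $E$ is the complement of $\{\alpha\}$ and $W$ omits only row $i$ and column $j$. This minor is null if $W\not\subseteq V(E)$. Hence the sweeps with $I=\{\mbox{row }i\}$ give $C_{i1},\ldots,C_{in}$. The sweeps with $I=\emptyset$ give all the derivatives $\partial_\alpha p=a_\alpha z^{d_\alpha}C_{i_\alpha j_\alpha}$.

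{\it The events.} Put $g_\alpha(u)=(x_\alpha\partial_\alpha p/p)(e^u)$. We require (\ref{int}) for each of the $O(2^wM^2)$ non-null recursions in all these sweeps, and $\int_\Omega|g_\alpha|\le K^4$ for each $\alpha$. By Lemmas \ref{avg} and \ref{cancel}, each requirement fails with probability at most $1/K$. We also require (\ref{koebe}) for $p$, where $Z_\alpha$ consists of the roots of the non-null cofactors of row $i_\alpha$. These cofactors do not depend on $x_\alpha$, and they have at most $M^2$ roots in all.

Let $\lambda=e^v$, and let $\tilde v$ be the approximation in the record at the root. Draw $u$ uniformly from the disc of radius $K^{-10}$ about $\tilde v$, so that $|u-v|\le2K^{-10}$. By (\ref{int}) and Markov's inequality, each recursion satisfies $\sum_J|T_J(u)|\le K^{25}|F(u)|$ except with probability $1/K$. All these failure probabilities, summed over all eigenvalues, total less than $\delta/2$. Each step of a sweep at $z=e^u$ now magnifies relative errors by at most $K^{26}$, and the dependency chains have length at most $2L$. So $\Ot(1)$ digits give all the values with relative error at most $1/K$.

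{\it Choosing the row.} The function $G_\alpha(\zeta)=(\zeta-v)g_\alpha(\zeta)$ is holomorphic for $|\zeta-v|<1/K$, and $G_\alpha(v)=-x_\alpha\partial_\alpha\lambda/\lambda$. By (\ref{move}), $\max_\alpha|G_\alpha(v)|\ge1/M$. The mean value inequality gives $|G_\alpha|\le2K^5$ for $|\zeta-v|\le1/(2K)$. Schwarz's lemma then gives $|G_\alpha(u)-G_\alpha(v)|\le16K^{-4}$.

Choose $\alpha$ to maximize the computed value of $|x_\alpha\partial_\alpha p(e^u)|$. It maximizes $|G_\alpha(u)|$ up to a factor $2$. Hence $|G_\alpha(v)|\ge1/(4M)$, and $|\partial_\alpha\lambda|\ge|\lambda|/(8M)$.

{\it Accuracy.} Put $i=i_\alpha$ and ${\bf y}=(C_{i1}(\lambda),\ldots,C_{in}(\lambda))^T$. This is a column of the adjugate of $\hat P(\lambda)$, so $\hat P(\lambda){\bf y}=0$. It is nonzero because $\partial_\alpha p(\lambda)\ne0$. By (\ref{koebe}), a non-null $C_{ij}(e^\zeta)$ has no zero within $K^{-1/2}/(64M)\ge1/K$ of $v$. By (\ref{F}) and (\ref{exp}), its logarithmic derivative is at most $8MK$ in modulus on the segment from $v$ to $u$. Therefore $C_{ij}(e^u)=C_{ij}(\lambda)(1+O(K^{-8}))$. Null cofactors are recognized exactly. So the computed values of $C_{ij}(e^u)$ form the required $\tilde{\bf y}$.
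\end{proof}

\section{Applications}
Theorem \ref{main} concerns the perturbed problem. In this section we give two cases in which it answers a question about the original one. The first is the count needed in \cite{YCY}. It is exact whenever the curve stays clear of the eigenvalues under small relative changes of the entries.

\begin{corollary}
Let $P(z)=zB-A$, and let $\Gamma$ be a piecewise smooth simple closed curve. Suppose that no pencil satisfying {\rm(\ref{entry})}, with $3\delta$ in place of $\delta$, is singular at a point of $\Gamma$. When the conclusion of Theorem \ref{main} holds, the number of computed eigenvalues inside $\Gamma$ equals the number of eigenvalues of {\rm(\ref{gep})} inside $\Gamma$, both counted with multiplicity.
\end{corollary}

\begin{proof}
These pencils form a convex set. By the argument principle, they all have the same number of eigenvalues inside $\Gamma$. If $\lambda$ is a finite eigenvalue of $z\hat B-\hat A$ and $|\theta-1|\le\delta$, then $\theta\lambda$ is an eigenvalue of $z\hat B-\theta\hat A$, which belongs to the set. So the segment from $\lambda_j$ to $\tilde\lambda_j$ does not meet $\Gamma$.
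\end{proof}

The second is the problem of Demmel and Kahan \cite{DK} and Demmel and Gragg \cite{DG}. A matrix is acyclic if the bipartite graph of its rows and columns is a forest. Bidiagonal matrices are acyclic.

\begin{corollary}
Let $C$ be an acyclic matrix with $n$ rows and columns in total and $\beta$-bit floating-point entries, and let $0<\epsilon<1$. With probability at least $1-\epsilon$, all singular values of $C$ can be computed with relative error at most $\epsilon$ in $n(\beta+\log(n/\epsilon))^{O(1)}$ bit operations.
\end{corollary}

\begin{proof}
We adapt the scaling argument of \cite{DG,DK} to complex perturbations. Apply Theorem \ref{main} with $B=I$ and
$$
A=\begin{bmatrix}0&C\\C^*&0\end{bmatrix},
$$
whose graph is a forest. Take $\delta$ to be a sufficiently small multiple of $\epsilon/n^2$. The nonzero entries of $\hat B^{-1}\hat A$ are $A_{ij}e^{\eta_{ij}}$ with $|\eta_{ij}|\le4\delta$. The bipartite graph of $A$ consists of two copies of the forest of $C$. So we can solve $f_i+g_j=\eta_{ij}$ along its edges with $|f_i|,|g_j|\le4n\delta$. Hence $\hat B^{-1}\hat A$ is similar to $e^HA$, where $H$ is diagonal and $\|H\|_2\le8n\delta$.

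Let $0\le t\le1$ and $e^{tH}A{\bf y}=\mu{\bf y}$ with ${\bf y}\ne0$. Then $(A-\mu I){\bf y}=\mu(e^{-tH}-I){\bf y}$. As $A$ is Hermitian, it has an eigenvalue $\sigma$ with $|\mu-\sigma|\le16n\delta|\mu|$, and so $|\mu-\sigma|\le32n\delta|\sigma|$. As $t$ goes from $0$ to $1$, the eigenvalues thus move continuously within a union of $n$ discs of relative radius $32n\delta$. The point $0$, if present, is an isolated component of this union. Every other component has relative diameter $O(n^2\delta)$. The moduli of the computed eigenvalues with positive real part therefore approximate the nonzero singular values as claimed, and the remaining singular values are zero.
\end{proof}

\section{Conclusions}
For regular pencils of bounded treewidth, the whole spectrum can be computed, up to entrywise relative errors and with high probability, in nearly the time needed to read the input. Each eigenvector of a nonzero finite eigenvalue takes nearly the time needed to write it down. Nonnormality, scaling and singularity of $B$ do not affect these bounds. We do not know whether the factor $4^w$ can be replaced by a polynomial in $w$, or whether the randomness can be removed. We have not implemented the method, and a practical version would need much smaller parameters than those used in the proofs.

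\end{document}
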